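\documentclass{article}

\usepackage{amsthm,amsfonts,amsmath,amssymb}
\usepackage{natbib,fullpage}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}

\newcommand{\E}{\mathbb{E}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\Ocal}{\mathcal{O}}
\newcommand{\Wcal}{\mathcal{W}}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\inner}[1]{\langle#1\rangle}
\renewcommand{\eqref}[1]{Eq.~(\ref{#1})}
\newcommand{\thmref}[1]{Thm.~\ref{#1}}

\begin{document}
\title{Stochastic Gradient Descent without Smoothness:\\ Last-Iterate Bounds from a Single Comparator}
\author{Claude}
\date{Autonomous unpublished manuscript}

\maketitle

\begin{abstract}
Stochastic Gradient Descent (SGD) is usually analyzed through an average of its iterates, while in practice one often returns the last of them. Shamir and Zhang proved that after $T$ rounds, the last iterate has expected error $\Ocal(\log(T)/T)$ on non-smooth strongly convex functions, and $\Ocal(\log(T)/\sqrt{T})$ on non-smooth convex functions. Their proof, and the later ones we know of, compare the run with a whole sequence of points and then chain the comparisons together. In this paper, we show that \emph{one} comparison is enough. We subtract an explicit offset from the expected value of each iterate, and take as comparator the point at which the result is smallest. The textbook regret bound then becomes a bound on a sum of non-negative terms, and the theorem follows by keeping only the last term. The argument is self-contained, involves no averages of iterates and no recursion across comparators, and gives both bounds with better constants than the original ones.
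\end{abstract}

\section{Introduction}

This paper is about the final iterate of Stochastic Gradient Descent (SGD). To minimize a convex function $F$ over a convex domain $\Wcal$, the method starts from a point $\bw_1\in\Wcal$ and repeats the update
\[
\bw_{t+1}=\Pi_{\Wcal}(\bw_t-\eta_t\hat{\bg}_t).
\]
Here $\hat{\bg}_t$ is an unbiased estimate of a subgradient at $\bw_t$, the number $\eta_t>0$ is the step size, and $\Pi_{\Wcal}$ is the projection onto $\Wcal$.

The textbook analysis fixes a \emph{comparator} $\bw$, and bounds the regret $\sum_t\E[F(\bw_t)-F(\bw)]$ by telescoping the squared distances to $\bw$ \citep{Zin03,HazAgKal07}. This controls the average of the iterates. \citet{ShaZha13} showed that the last iterate is almost as good, even if $F$ is not smooth. Their main theorem says that for $\lambda$-strongly convex $F$, step sizes $1/(\lambda t)$, and gradient estimates with second moment at most $G^2$,
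\begin{equation}\label{eq:sz}
\E[F(\bw_T)-F(\bw^*)]\leq\frac{17G^2(1+\log(T))}{\lambda T},
\end{equation}
where $\bw^*$ minimizes $F$. A companion theorem gives $\Ocal(\log(T)/\sqrt{T})$ for general convex $F$. For the step sizes in question, neither logarithm can be removed \citep{HarLiPlRa19}.

Several routes to such bounds are now known. The original one applies the regret bound to many suffixes of the run, each against its own first iterate, and solves a recursion between consecutive suffix averages. It goes back to \citet{Zhang04}, and was later put in the form of inequalities and identities for real sequences \citep{LinRoZh16,Ora20,DefCuMeMi23}. The shortest proof of \eqref{eq:sz} that we know of, due to \citet[Sec.~2.2]{deFeo26}, is a streamlined version of this recursion, and reduces the leading constant from $17$ to $1$. A second route moves the comparator at every round, along convex combinations of past iterates whose weights make the intermediate errors cancel \citep{ZamGli25,LiuZhou24}. A third, developed for smooth and composite problems, tracks a Moreau envelope whose parameter shrinks over time \citep{GriShen26,ConRic26}. In all three, the comparator keeps changing, and the work lies in connecting each comparison to the next.

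We show that the comparator need not change at all:
\begin{itemize}
\item We prove \eqref{eq:sz}, with the constant obtained by \citet{deFeo26}, from one application of the textbook regret bound. No earlier result on SGD is invoked.
\item We obtain the bound of \citet{ShaZha13} for general convex functions in the same way.
\item We show that the argument also covers arbitrary step sizes and unbounded domains.
\end{itemize}
The contribution is the proof, and specifically the rule for choosing the comparator. The idea of comparing with a past iterate is due to \citet{Zhang04} and \citet{ShaZha13}. Using strong convexity to make the distances telescope exactly is the argument of \citet{HazAgKal07}, which was applied to the last iterate by \citet{HarLiPlRa19} and \citet{deFeo26}. The nearest precedent we know for our rule is in \citet{JaiNaNe21}, who select the iterate of least expected value in each of about $\log(T)$ blocks, and compare consecutive selections. Subtracting a barrier and examining the minimum is the usual way of proving maximum principles.

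\section{Preliminaries}

Throughout, $\Wcal$ is a closed convex subset of a Hilbert space, and $F$ is a convex function on $\Wcal$ with a minimizer $\bw^*$. We call $F$ \emph{$\lambda$-strongly convex} if
\[
\inner{\bg,\bw-\bw'}\geq F(\bw)-F(\bw')+\frac{\lambda}{2}\norm{\bw-\bw'}^2
\]
whenever $\bw,\bw'\in\Wcal$ and $\bg\in\partial F(\bw)$. Ordinary convexity gives this inequality with $\lambda=0$.

The starting point and the step sizes are deterministic. We write $\bg_t$ for the conditional expectation of $\hat{\bg}_t$ given the earlier rounds, and assume that $\bg_t\in\partial F(\bw_t)$ and $\E[\norm{\hat{\bg}_t}^2]\leq G^2$. All expectations below are then finite, because $\norm{\bw_{t+1}-\bw_t}\leq\eta_t\norm{\hat{\bg}_t}$ and $0\leq F(\bw_t)-F(\bw^*)\leq\inner{\bg_t,\bw_t-\bw^*}$.

It will be convenient to list the minimizer together with the iterates, so we define
\[
\bw_0=\bw^*.
\]
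This is only notation: the algorithm still starts from $\bw_1$. Empty sums are zero.

\section{Convergence of the Last SGD Iterate}

We start with the strongly convex case. A bound on a sum is also a bound on its last term, provided that the other terms are non-negative. Against the comparator $\bw^*$, the terms of the regret are non-negative, but the bound on their sum is too large. Against a recent iterate, the bound is small, but the terms may be negative. The comparator in the following proof, together with an offset, gives both properties at once.

\begin{theorem}\label{thm:str}
Let $F$ be $\lambda$-strongly convex with $\lambda>0$, and let $\E[\norm{\hat{\bg}_t}^2]\leq G^2$ for all $t$. Then SGD with step sizes $\eta_t=1/(\lambda t)$ satisfies, for every $T\geq1$,
\[
\E[F(\bw_T)-F(\bw^*)]\leq\frac{G^2\left(\frac32+\log(T)\right)}{\lambda T}.
\]
In particular, \eqref{eq:sz} holds.
\end{theorem}

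\begin{proof}
Let $r_0=0$ and $r_t=G^2/(2\lambda t)$ for $t\geq1$. For $t=0,\ldots,T$, set
\begin{equation}\label{eq:choice}
b_t=\sum_{j=0}^{t-1}\frac{r_j}{T-j},\qquad u_t=\E[F(\bw_t)]-b_t,
\end{equation}
and \emph{let $s$ be an index minimizing $u_s$}. Note that $s$ is not random.

We run the textbook analysis against $\bw_s$. Write $d_t=\E[\norm{\bw_t-\bw_s}^2]$. For $t\geq\max\{s,1\}$, both $\bw_s$ and $\bw_t$ are determined before $\hat{\bg}_t$ is drawn. Since the projection is non-expansive and $F$ is strongly convex,
\begin{align}
d_{t+1}&\leq d_t-2\eta_t\E[\inner{\bg_t,\bw_t-\bw_s}]+\eta_t^2G^2\notag\\
&\leq(1-\lambda\eta_t)d_t-2\eta_t\E[F(\bw_t)-F(\bw_s)]+\eta_t^2G^2.\label{eq:step}
\end{align}
With $\eta_t=1/(\lambda t)$, this reads $\E[F(\bw_t)-F(\bw_s)]\leq\frac{\lambda}{2}\left((t-1)d_t-t\,d_{t+1}\right)+r_t$. As $(t-1)d_t$ vanishes at $t=\max\{s,1\}$, summing gives
\begin{equation}\label{eq:regret}
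\sum_{t=s}^{T}\E[F(\bw_t)-F(\bw_s)]\leq\sum_{t=s}^{T}r_t.
\end{equation}
For $s\leq j<T$, the term $r_j/(T-j)$ occurs in $b_t-b_s$ for exactly $T-j$ values of $t$, so
\begin{equation}\label{eq:count}
\sum_{t=s}^{T}(b_t-b_s)=\sum_{j=s}^{T-1}r_j.
\end{equation}
Subtract \eqref{eq:count} from \eqref{eq:regret}. Since $u_s$ is minimal,
\begin{equation}\label{eq:key}
u_T-u_0~\leq~u_T-u_s~\leq~\sum_{t=s}^{T}(u_t-u_s)~\leq~r_T.
\end{equation}
In other words, $\E[F(\bw_T)-F(\bw^*)]\leq r_T+b_T$. Finally, $\frac{1}{j(T-j)}=\frac1T\left(\frac1j+\frac1{T-j}\right)$ gives
\[
r_T+b_T=\frac{G^2}{\lambda T}\left(\frac12+\sum_{j=1}^{T-1}\frac1j\right)\leq\frac{G^2\left(\frac32+\log(T)\right)}{\lambda T}.\qedhere
\]
\end{proof}

The passage from \eqref{eq:regret} to \eqref{eq:key} used nothing about $F$, the algorithm, or the values $r_t$. For general convex functions, we therefore only need to check \eqref{eq:regret} with a different choice of $r_t$. The result is Theorem~2 of \citet{ShaZha13}, with $D^2/c$ improved to $D^2/(2c)$.\footnote{The statement there has $\E[\norm{\hat{\bg}_t}]\leq G^2$, a misprint for the second-moment bound that is assumed in their preliminaries and used in their proof.}

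\begin{theorem}\label{thm:conv}
Let $F$ be convex, let $\Wcal$ have diameter at most $D$, and let $\E[\norm{\hat{\bg}_t}^2]\leq G^2$ for all $t$. Then SGD with step sizes $\eta_t=c/\sqrt{t}$, where $c>0$, satisfies for every $T\geq1$
\[
\E[F(\bw_T)-F(\bw^*)]\leq\left(\frac{D^2}{2c}+cG^2\right)\frac{2+\log(T)}{\sqrt{T}}.
\]
\end{theorem}

\begin{proof}
Let $M=D^2/(2c)+cG^2$. Take $r_0=0$ and $r_t=M/\sqrt{T}$ for $t\geq1$, and define $b_t,u_t,s,d_t$ as before. We use \eqref{eq:step} with $\lambda=0$, together with $d_t\leq D^2$ and $1/(2\sqrt{t})\leq\sqrt{t}-\sqrt{t-1}$, to get
\[
\E[F(\bw_t)-F(\bw_s)]\leq\frac{\sqrt{t-1}\,d_t-\sqrt{t}\,d_{t+1}}{2c}+M\left(\sqrt{t}-\sqrt{t-1}\right)
\]
for all $t\geq a:=\max\{s,1\}$. Since $\sqrt{a-1}\,d_a=0$, the sum over $t=a,\ldots,T$ is at most
\[
M\left(\sqrt{T}-\sqrt{a-1}\right)\leq\frac{M(T-a+1)}{\sqrt{T}}=\sum_{t=s}^{T}r_t.
\]
This is \eqref{eq:regret}. Hence \eqref{eq:key} holds, and the expected error of $\bw_T$ is at most
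\[
r_T+b_T=\frac{M}{\sqrt{T}}\left(1+\sum_{j=1}^{T-1}\frac{1}{T-j}\right)\leq\frac{M(2+\log(T))}{\sqrt{T}}.\qedhere
\]
\end{proof}

One might expect that using \eqref{eq:regret} for just one $s$ loses something, compared with combining it over all $s$. It does not. The numbers $e_t=b_t$ for $t<T$ and $e_T=b_T+r_T$ have $e_0=0$, and by \eqref{eq:count} they satisfy $\sum_{t=s}^T(e_t-e_s)=\sum_{t=s}^Tr_t$ for every $s<T$. Thus the entire family of these inequalities implies no better bound than $r_T+b_T$. This also explains where the offset comes from: for $t<T$, it is the error $\bw_t$ would have if all of them were tight.

\section{General Step Sizes}

An attraction of the more recent analyses is that they handle any step-size schedule, with no bound on the domain. The same holds here, once each round is weighted by its step size. The following is a rearranged form of a bound of \citet{DefCuMeMi23}. It is not needed for the results above.

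\begin{theorem}\label{thm:gen}
Let $F$ be convex, and let $\E[\norm{\hat{\bg}_t}^2]\leq G^2$ for all $t$. Then SGD with any positive step sizes satisfies, for every $T\geq1$,
\[
\E[F(\bw_T)-F(\bw^*)]\leq\frac{\norm{\bw_1-\bw^*}^2}{2(\eta_1+\cdots+\eta_T)}+\frac{G^2}{2}\left(\eta_T+\sum_{j=1}^{T-1}\frac{\eta_j^2}{\eta_{j+1}+\cdots+\eta_T}\right).
\]
\end{theorem}

\begin{proof}
Take $r_0=\norm{\bw_1-\bw^*}^2/2$ and $r_t=\eta_t^2G^2/2$ for $t\geq1$. In \eqref{eq:choice}, replace the denominator $T-j$ by $\eta_{j+1}+\cdots+\eta_T$, and again let $s$ minimize $u_s$. Summing \eqref{eq:step} with $\lambda=0$ over $t=\max\{s,1\},\ldots,T$, and counting as in \eqref{eq:count}, we get
\[
\sum_{t=s+1}^{T}\eta_t\E[F(\bw_t)-F(\bw_s)]\leq\sum_{t=s}^{T}r_t,
\qquad
\sum_{t=s+1}^{T}\eta_t(b_t-b_s)=\sum_{j=s}^{T-1}r_j.
\]
Subtracting and using the minimality of $u_s$,
\[
\eta_T(u_T-u_0)\leq\eta_T(u_T-u_s)\leq\sum_{t=s+1}^T\eta_t(u_t-u_s)\leq r_T.
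\]
The expected error is thus at most $b_T+r_T/\eta_T$, which is the stated bound.
\end{proof}

\section{Discussion}

We have shown that the last-iterate bounds of \citet{ShaZha13} follow from the ordinary analysis of SGD, run once against a suitable comparator. Their proof of \eqref{eq:sz} relies on a recursion between suffix averages, and on two results of \citet{RakhShaSri12}: a bound on $\E[\norm{\bw_t-\bw^*}^2]$, and a bound for the average over the second half of the run. The proof of \citet{deFeo26} removes the two imported results. It still forms an average for every suffix, bounds each one against its own comparator, derives a recursion between them, and telescopes a second time. Our proof shares with it the one-step inequality and the closing harmonic sum, and replaces this whole middle layer by the choice of $s$ and the subtraction in \eqref{eq:key}. Compared with the moving-comparator and envelope arguments, it constructs no auxiliary points, and does not apply Jensen's inequality to $F$ or use proximal maps.

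We did not try to improve on the constants that the regret inequalities imply. In related settings, exact worst-case constants have been obtained by using comparators off the trajectory \citep{ZamGli25,ConRic26}. Also, our argument is one about expectations. It matters that $s$ is deterministic, since an index chosen from the realized values $F(\bw_t)$ would depend on future noise. It would be interesting to find an equally short proof of the high-probability bounds of \citet{HarLiPlRa19}.

\end{document}
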